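\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\SetKwInput{KwInput}{Input}
\SetKwInput{KwOutput}{Output}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Fb}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Ks}{\mathsf{K}}
\newcommand{\Ls}{\mathsf{L}}
\newcommand{\bp}{\mathrm{bp}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Robust SVD in a Few Rounds: The exact price of avoiding iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

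\begin{document}
\maketitle

\begin{abstract}
The Spherically Normalized SVD of Han, Kim and Jung obtains a robust singular subspace from a single matrix-valued average over the rows of the data. We determine how much robustness can be obtained from $t$ rounds of averaging, for every fixed $t$. In each round, an estimator may compute the exact expectations of polynomially many arbitrary bounded functions of a row, chosen in view of the earlier rounds. For Gaussian rows in dimension $p$, with a signal of fixed rank and strength, the highest possible breakdown point is $p^{-\beta_t}$, up to an arbitrarily small error in the exponent, where
\[
\beta_1=1,\qquad \beta_t=\tfrac12\left(\tfrac23\right)^{t-2}\quad(t\ge2).
\]
Spherical normalization therefore has the optimal exponent among all one-round methods, and further rounds give $p^{-1/2}$, $p^{-1/3}$, $p^{-2/9}$, and so on. These rates are attained by an SVD of rows filtered through their Hermite moments. The matching impossibility result needs no assumption of equivariance, continuity or computational hardness. It rests on a construction in which each layer of outliers conceals the next for one round.
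\end{abstract}

\section{INTRODUCTION}

The singular value decomposition (SVD) is the standard way to find a low-dimensional signal in a data matrix, and a single outlying row can ruin it. Most remedies are iterative. They fit a model, reduce the weight of suspicious rows, and fit again. For a large or distributed matrix, every repetition requires another pass over the data.

\citet{han2024} proposed a method with no such loop. Their Spherically Normalized SVD (SpSVD) scales the rows to unit length and reads the right singular subspace from one SVD. Columns are treated in the same way for the left subspace. They defined breakdown of a subspace as a rotation by $\pi/2$, bounded the breakdown point of SpSVD from below, and asked for better bounds. In their experiments, SpSVD was as robust as a much slower iterative method. This raises the question of how high the breakdown point of a method without iteration can be, and how much each further pass can add.

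In this work, we answer the question for methods that access the rows through averages. Suppose that clean rows are a Gaussian signal of fixed rank and strength plus standard noise in $\Rb^p$. Allow $t$ rounds, with polynomially many averages in each. The optimal breakdown point, as a fraction of the rows, then has the following order.
\begin{center}
\begin{tabular}{lcccccc}
\toprule
Rounds & 1 (SpSVD) & 2 & 3 & 4 & 5 & $t\ge2$\\
\midrule
Breakdown point & $p^{-1}$ & $p^{-1/2}$ & $p^{-1/3}$ & $p^{-2/9}$ & $p^{-4/27}$ & $p^{-\frac12(2/3)^{t-2}}$\\
\bottomrule
\end{tabular}
\end{center}
Theorem~\ref{thm:upper} attains each exponent, and Theorem~\ref{thm:lower} shows that none can be improved. Both hold up to an arbitrarily small error in the exponent. The first three entries suggest the rate $p^{-1/t}$, but from the fourth round on one can do strictly better.

\paragraph{Related Works}
Three lines of work are closest to ours.
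(1) Radial transformations: SpSVD builds on the spherical principal component analysis (PCA) of \citet{locantore1999}. \citet{maunu2019} analyzed spherical PCA under adversarial outliers, and \citet{leyder2024} and \citet{han2025} studied other radial transformations. Their bounds for these methods depend on the particular transformation, while ours covers all bounded functions of a row.
(2) Iterative outlier removal: The algorithms of \citet{diakonikolas2016} and \citet{lai2016} repeatedly compute moments and then remove rows or dimensions. For PCA, see \citet{jambulapati2020} and \citet{diakonikolas2023pca}. The latter tolerate a constant fraction of outliers with polylogarithmically many adaptive filters. Their streaming version spends fresh rows on each filter, so it still has many rounds in our sense. Our algorithm uses the filtering idea of these papers.
(3) Statistical queries: Access to data through averages is the model of \citet{kearns1998}. \citet{diakonikolas2017} proved lower bounds in this model by matching moments along a hidden direction, and \citet{diakonikolas2023sq} weakened their assumptions. The closest earlier result is that of \citet{dagan2020}. They combined moment matching, a component of small mass, and random sign changes to show that one round does not suffice for learning large-margin classifiers, and left open the case of several rounds. We borrow all of these devices. The recursive construction that yields a sharp exponent for every $t$ is, to our knowledge, new.

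\section{PROPOSED ALGORITHM: Hermite-Filtered SVD}\label{sec:alg}

\paragraph{Background}
Fix a rank $R\ge1$ and a signal strength $\rho>0$, and let $p$ be large. A clean row has distribution
\[
P_{\Vc}=\Nc(0,\,I_p+\rho\,\Pi_{\Vc}),
\]
where $\Pi_\Vc$ is the projection onto an unknown $R$-dimensional subspace $\Vc$. Replacing a fraction $\eps$ of the rows produces a distribution $M$ with total variation distance $\tv(M,P_\Vc)\le\eps$. We work with distributions throughout, and return to finite matrices in Section~\ref{sec:limits}. We write $M(\phi)=\int\phi\,dM$, $\gamma$ for a standard Gaussian measure, and $\theta(\cdot,\cdot)$ for the largest canonical angle between subspaces. Put $\beta_1=1$ and $\beta_t=\frac12(\frac23)^{t-2}$ for $t\ge2$.

\paragraph{Motivation}
Clean rows have length about $\sqrt p$. Control of lengths therefore leaves an outlier free to contribute $p$ to the second moment in one direction. Once some moments of the data are known, one can also remove rows that are unusually well aligned with those moments.

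The appropriate coordinates are the Hermite tensors $H_k(x)=\E(x+\mathrm{i}g)^{\otimes k}$, where $g\sim\gamma$. Suppose that the average of $H_{2i}$ over the retained rows has Frobenius norm $O(c^i)$ for each $i$ up to some bound. We show that one more filter replaces $c$ by $c^{2/3}$, at the cost of halving that bound.

\paragraph{Algorithm}
The procedure is given in Algorithm~\ref{alg}. Tensor norms are Frobenius norms. For a symmetric tensor $A$, we write $A[H_b(x)]$ for the contraction of $b$ indices of $A$ with $H_b(x)$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwInput{row distribution $M$, rank $R$, rounds $t$, integer $\ell\ge2$, threshold $\Lambda\ge1$}
\KwOutput{an $R$-dimensional subspace $\widehat\Vc$}
Set $k_j=2^{t-j}\ell$ and $\Omega_1=\{x:\|x\|^2\le2p\}$\;
\If{$t\ge2$}{
Compute $B_i=\int_{\Omega_1}x^{\otimes2i}\,dM$ for $1\le i\le k_2$\;
Set $\Omega_2=\{x\in\Omega_1:\ip{B_i}{x^{\otimes2i}}\le\Lambda p^i\text{ for }1\le i\le k_2\}$\;}
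\For{$j=2,\dots,t-1$}{
Compute $A_i=\int_{\Omega_j}H_{2i}\,dM$ for $1\le i\le k_j$\;
Set $\Omega_{j+1}=\{x\in\Omega_j:\|A_i[H_b(x)]\|\le\Lambda\|A_i\|\text{ for }1\le b\le i\le k_j\}$\;}
Return the span of $R$ leading eigenvectors of $\widehat\Sigma=\int_{\Omega_t}xx^T\,dM$\;
\caption{Rank-$R$ Subspace in $t$ Rounds}\label{alg}
\end{algorithm}

\paragraph{Computational Complexity}
On a matrix with $n$ rows, Algorithm~\ref{alg} makes $t$ passes and takes time $np^{O(2^t\ell)}$. Its last step is an ordinary SVD of the retained rows. The time is polynomial for fixed $t$ and $\ell$, but the degree is large. The algorithm is meant to establish what is attainable.

\paragraph{Statistical Accuracy}

\begin{thm}[Attainable robustness]\label{thm:upper}
Fix $t\ge1$, $\delta>0$ and $\theta_0>0$. There are constants $\ell$ and $\Lambda$ such that, for all large $p$, the output of Algorithm~\ref{alg} satisfies $\theta(\widehat\Vc,\Vc)\le\theta_0$ whenever $\tv(M,P_\Vc)\le p^{-\beta_t-\delta}$.
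\end{thm}

\section{BREAKDOWN POINTS WITH FEW ROUNDS}

\paragraph{Breakdown of Subspace Functionals}
We use the distributional form \citep{hampel1971} of the row-wise breakdown point of \citet{han2024}. For a map $\widehat\Vc$ from distributions to $R$-dimensional subspaces, let
\[
\bp(\widehat\Vc)=\inf\Big\{\eps:\ \sup_{\Vc}\ \sup_{M:\,\tv(M,P_\Vc)\le\eps}\theta\big(\widehat\Vc(M),\Vc\big)=\frac\pi2\Big\}.
\]
The angle is measured from the true subspace, so a constant map gets no credit. For SpSVD, and for any Fisher consistent estimator, the true subspace is also the output on clean data.

\paragraph{Rounds of Averaging}

\begin{defn}\label{def:rounds}
A $t$-round estimator of width $q$ is a deterministic procedure of the following form. In each of $t$ rounds, it chooses $q$ bounded measurable functions $\phi:\Rb^p\to\Rb$ and receives the exact values $M(\phi)$. The choice may depend on all values received in earlier rounds. The output is an arbitrary function of the values received.
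\end{defn}

There is no limit on computation, and the estimator may know $R$, $\rho$ and $\eps$. The right subspace of SpSVD, denoted by $\Vc^{\rm Sp}$, is the leading eigenspace of $\int xx^T/\|x\|^2\,dM$. It has one round and width $p^2$. A sequence of $t$ reweighted SVDs has $t$ rounds, provided that each weight is a function of its row and of the earlier results, and the reweighted rows are bounded. Algorithm~\ref{alg} has $t$ rounds and polynomial width.

\section{LIMITS OF ROBUSTNESS}\label{sec:limits}

We first record where SpSVD stands. This is a routine eigengap calculation.

\begin{prop}\label{prop:sp}
As $p\to\infty$, we have $(\rho/2-o(1))/p\le\bp(\Vc^{\rm Sp})\le(\rho+o(1))/p$.
\end{prop}

Our main result shows that neither this exponent nor those of Theorem~\ref{thm:upper} can be improved.

\begin{thm}[Limit of robustness]\label{thm:lower}
Fix $t\ge1$, $a>0$ and $\delta>0$, and let $p$ be sufficiently large. For every $t$-round estimator $\widehat\Vc$ of width at most $p^a$, there are $\Vc$ and $M$ such that
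\[
\tv(M,P_\Vc)\le p^{-\beta_t+\delta}\qquad\text{and}\qquad\theta\big(\widehat\Vc(M),\Vc\big)=\pi/2 .
\]
In particular, $\bp(\widehat\Vc)\le p^{-\beta_t+\delta}$.
\end{thm}

Together, the two theorems show that tolerating a fraction $p^{-\eta}$ of outliers, for fixed $\eta\in(0,1)$, takes $\log_{3/2}(1/\eta)+O(1)$ rounds of polynomial width.

The contamination in Theorem~\ref{thm:lower} has $t$ layers. The innermost layer makes all directions in a hidden plane equally plausible as a signal direction. Each further layer cancels the low-order moments that would reveal the layer beneath it. An estimator thus learns how to remove only one layer per round.

To obtain the sharp exponent, each layer must itself be cheap to conceal. We index the coordinates by a vector space over $\Fb_2$ and support the outliers on random affine subspaces. A partial Fourier transform spreads these sparse rows out. It also turns the symmetries of the affine subspaces into sign changes, which force most moments to vanish. A duality between ranks controls the remaining moments, and the cost of concealment is raised to the power $3/2$ at each layer.

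Theorem~\ref{thm:lower} also has a consequence for finite matrices. Put $\eps=p^{-\beta_t+\delta}$, and draw the $n$ rows of a clean matrix and a contaminated matrix from an optimal coupling of $P_\Vc$ and $M$. Suppose that $n\gg\max\{\eps^{-1},\zeta^{-2}\log p\}$. With high probability, the matrices differ in at most $2\eps n$ rows. By Hoeffding's inequality, each function $\phi$ that the estimator uses at $M$ also has an empirical average within $\zeta\sup|\phi|$ of $M(\phi)$. The breakdown therefore occurs on finite matrices if the averages are subject to worst-case errors of that size.

\section{CONCLUSIONS AND FUTURE WORKS}

We have determined the exponent of the optimal breakdown point for every fixed number of rounds. In the Gaussian low-rank-plus-noise model, no one-round method of polynomial width improves on SpSVD by a fixed power of $p$, while a second round gains a factor of nearly $\sqrt p$.

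Several questions remain. Our bounds do not determine factors of size $p^{o(1)}$, and they treat $t$, $R$ and $\rho$ as constants. Algorithm~\ref{alg} uses the known noise covariance and moments of high order, and we do not know the optimal exponents at width $p^2$. Finally, Definition~\ref{def:rounds} does not cover methods that store individual rows or compare pairs of rows.

\begin{thebibliography}{99}\small
\bibitem[Brennan et~al.(2018)]{brennan2018} Brennan, M., Bresler, G., and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. \emph{COLT}.
\bibitem[Dagan and Feldman(2020)]{dagan2020} Dagan, Y. and Feldman, V. (2020). Interaction is necessary for distributed learning with privacy or communication constraints. \emph{STOC}. arXiv:1911.04014.
\bibitem[Diakonikolas et~al.(2016)]{diakonikolas2016} Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A., and Stewart, A. (2016). Robust estimators in high dimensions without the computational intractability. \emph{FOCS}.
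\bibitem[Diakonikolas et~al.(2017)]{diakonikolas2017} Diakonikolas, I., Kane, D., and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}.
\bibitem[Diakonikolas et~al.(2023a)]{diakonikolas2023pca} Diakonikolas, I., Kane, D., Pensia, A., and Pittas, T. (2023a). Nearly-linear time and streaming algorithms for outlier-robust PCA. \emph{ICML}. arXiv:2305.02544.
\bibitem[Diakonikolas et~al.(2023b)]{diakonikolas2023sq} Diakonikolas, I., Kane, D., Ren, L., and Sun, Y. (2023b). SQ lower bounds for non-Gaussian component analysis with weaker assumptions. \emph{NeurIPS}. arXiv:2403.04744.
\bibitem[Hampel(1971)]{hampel1971} Hampel, F. (1971). A general qualitative definition of robustness. \emph{Annals of Mathematical Statistics}, 42.
\bibitem[Han et~al.(2024)]{han2024} Han, S., Kim, K., and Jung, S. (2024). Robust SVD made easy: A fast and reliable algorithm for large-scale data analysis. arXiv:2402.09754.
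\bibitem[Han et~al.(2025)]{han2025} Han, S., Kim, K., and Jung, S. (2025). Subspace recovery in winsorized PCA: Insights into accuracy and robustness. arXiv:2502.16391.
\bibitem[Jambulapati et~al.(2020)]{jambulapati2020} Jambulapati, A., Li, J., and Tian, K. (2020). Robust sub-Gaussian principal component analysis and width-independent Schatten packing. \emph{NeurIPS}.
\bibitem[Janson(1997)]{janson1997} Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
\bibitem[Kearns(1998)]{kearns1998} Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. \emph{Journal of the ACM}, 45.
\bibitem[Lai et~al.(2016)]{lai2016} Lai, K., Rao, A., and Vempala, S. (2016). Agnostic estimation of mean and covariance. \emph{FOCS}.
\bibitem[Leyder et~al.(2024)]{leyder2024} Leyder, S., Raymaekers, J., and Verdonck, T. (2024). Generalized spherical principal component analysis. \emph{Statistics and Computing}, 34. arXiv:2303.05836.
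\bibitem[Locantore et~al.(1999)]{locantore1999} Locantore, N., Marron, J., Simpson, D., Tripoli, N., Zhang, J., and Cohen, K. (1999). Robust principal component analysis for functional data. \emph{Test}, 8.
\bibitem[Maunu and Lerman(2019)]{maunu2019} Maunu, T. and Lerman, G. (2019). Robust subspace recovery with adversarial outliers. arXiv:1904.03275.
\bibitem[M\"uller(1966)]{muller1966} M\"uller, C. (1966). \emph{Spherical Harmonics}. Lecture Notes in Mathematics 17, Springer.
\end{thebibliography}

\section{Appendix}
\subsection{TECHNICAL DETAILS}

Constants $C$ may change from line to line, and never depend on $p$ or on the parameter $N$ introduced below. Measures are nonnegative unless called signed.

\subsubsection{Proof of Theorem~\ref{thm:upper}}

We use three standard identities \citep[Chapter 3]{janson1997}. They follow from the generating function $\exp(s^Tx-\|s\|^2/2)$. Let $f,g$ be symmetric tensors of order $k$, and let $f\otimes_jg$ be their contraction along $j$ indices. Then $\gamma(\ip f{H_k}^2)=k!\,\|f\|^2$ and
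\begin{equation}\label{eq:prod}
\ip f{H_k}\ip g{H_k}=\sum_{j=0}^k j!\binom kj^2\ip{f\otimes_jg}{H_{2k-2j}}.
\end{equation}
If $F$ is symmetric in its first $i$ indices and in its last $l$ indices, then
\begin{equation}\label{eq:wick}
\ip F{H_{i+l}}=\sum_{j\le i\wedge l}(-1)^jj!\binom ij\binom lj\ip{\mathrm{tr}_jF}{H_{i-j}\otimes H_{l-j}},
\end{equation}
where $\mathrm{tr}_j$ contracts $j$ indices of the first group with $j$ of the second. We also have
\begin{equation}\label{eq:clean}
P_\Vc\big(\ip f{H_k}^2\big)\le C\|f\|^2 .
\end{equation}
To see this, expand in Hermite polynomials of the coordinates orthogonal to $\Vc$. The coefficients are polynomials of degree at most $k$ in $R$ variables, and all norms on that space are equivalent.

\begin{lem}\label{lem:filter}
Let $\mu$ have bounded support and mass at most one, and let $\lambda\ge1$. Suppose that $A_i=\mu(H_{2i})$ satisfies $\|A_i\|\le C\lambda^{3i/2}$ for $i\le k_0$. Let $\Omega$ be the set on which $\|A_i[H_b(x)]\|\le\Lambda\|A_i\|$ for all $1\le b\le i\le k_0$. Then, for $k\le k_0$ and symmetric $f$,
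\[
\|\ip f{H_k}\|_{L^2(\mu|_\Omega)}\le C'\lambda^{k/2}\|f\|,
\]
where $C'$ depends only on $C$, $k_0$ and $\Lambda$. In particular, $\|\int_\Omega H_{2i}\,d\mu\|\le C'\lambda^i$ for $2i\le k_0$.
\end{lem}

\begin{proof}
We use induction on $k$, the case $k=0$ being trivial. Let $T=\mu(H_k\otimes H_k)$, viewed as a positive semidefinite operator on symmetric tensors. Split $f$ between the eigenvalues of $T$ that are at most $\lambda^k$ and those that are larger. The first part satisfies the bound already in $L^2(\mu)$. We may therefore assume that $f=Tg$ with $\|g\|\le\lambda^{-k}\|f\|$.

By \eqref{eq:prod}, $Tg$ is a linear combination, with bounded coefficients, of the symmetrizations of $A_i\otimes_ig$ for $0\le i\le k$. The term $i=0$ contributes a bounded multiple of $\ip g{H_k}$, whose squared $L^2(\mu)$ norm is $\ip g{Tg}\le\lambda^{-k}\|f\|^2$. For $i\ge1$, identity \eqref{eq:wick} writes $\ip{A_i\otimes_ig}{H_k(x)}$ as a bounded combination of the terms
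\[
\big\langle A_i[H_{i-j}(x)],\ g[H_{k-i-j}(x)]\big\rangle .
\]
On $\Omega$, the first factor has norm at most $C\Lambda\lambda^{3i/2}$. The induction hypothesis, applied to each entry, bounds the $L^2(\mu|_\Omega)$ norm of the second factor by a constant times $\lambda^{(k-i)/2}\|g\|$. The product is $O(\lambda^{i-k/2}\|f\|)$, and $i\le k$. The last assertion follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose $\ell>1+1/\delta$, and put $P=P_\Vc$ and $\eps=p^{-\beta_t-\delta}$. We have $P(\Omega_1^c)=o(1)$. The function $\ip{B_i}{x^{\otimes2i}}=\int_{\Omega_1}(y^Tx)^{2i}dM(y)$ is nonnegative and has $P$-mean at most $Cp^i$. By \eqref{eq:clean}, $P(\|A_i[H_b]\|^2)\le C\|A_i\|^2$. Markov's inequality gives
\[
P(\Omega_t^c)\le o(1)+C/\Lambda,
\]
where $C$ depends on neither $M$ nor $\Lambda$.

For $t\ge2$ and $i\le k_2$,
\[
\Big\|\int_{\Omega_2}x^{\otimes2i}dM\Big\|^2=\iint_{\Omega_2\times\Omega_2}(x^Ty)^{2i}\,dM\,dM\le\int_{\Omega_2}\ip{B_i}{x^{\otimes2i}}\,dM\le\Lambda p^i .
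\]
The tensor $H_{2i}$ is a bounded combination of the symmetrizations of $x^{\otimes(2i-2j)}\otimes I_p^{\otimes j}$, and $\|I_p\|=\sqrt p$. Hence
\[
\Big\|\int_{\Omega_j}H_{2i}\,dM\Big\|\le C_\Lambda\,p^{i\beta_j}\qquad(i\le k_j)
\]
holds for $j=2$. Lemma~\ref{lem:filter}, with $\lambda=p^{\beta_{j+1}}$, extends it from $j$ to $j+1$. Since $s^{2\ell}$ is a combination of even Hermite polynomials, every unit vector $z$ satisfies $\int_{\Omega_t}(z^Tx)^{2\ell}dM\le C_\Lambda p^{\ell\beta_t}$. This also holds for $t=1$, by the definition of $\Omega_1$.

The measure $M|_{\Omega_t}$ is obtained from $P$ by deleting mass at most $\eps+P(\Omega_t^c)$ and adding a part of $M|_{\Omega_t}$ of mass at most $\eps$. H\"older's inequality gives
\[
\|\widehat\Sigma-I_p-\rho\Pi_\Vc\|_{\rm op}\le C\sqrt{\eps+P(\Omega_t^c)}+C_\Lambda\,\eps^{1-1/\ell}p^{\beta_t}=:e .
\]
The first term is small when $\Lambda$ and $p$ are large, and the second tends to zero by the choice of $\ell$. A unit vector $z\in\widehat\Vc$ satisfies $1+\rho-e\le z^T\widehat\Sigma z\le1+\rho\|\Pi_\Vc z\|^2+e$. Thus $\sin^2\theta(\widehat\Vc,\Vc)\le2e/\rho$.
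\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:sp}}

\begin{proof}
Let $x\sim P_\Vc$, let $z$ be a unit vector, and put $w=z^Tx/\|x\|$. Then $\E w^4=O(p^{-2})$ and $|pw^2-(z^Tx)^2|=w^2\,|p-\|x\|^2|$. Hence $p\,\E w^2=1+\rho\|\Pi_\Vc z\|^2+O(p^{-1/2})$. By symmetry, $\E\,xx^T/\|x\|^2=cI_p+g\Pi_\Vc$ for some $c$, with $g=(\rho+o(1))/p$.

Contamination of size $\eps$ changes this matrix by at most $\eps$ in operator norm. As above, $\sin^2\theta\le2\eps/g$, so $\bp(\Vc^{\rm Sp})\ge g/2$. Conversely, mix in a point mass of weight $g$ at a unit vector orthogonal to $\Vc$. That vector becomes the leading eigenvector, so $\bp(\Vc^{\rm Sp})\le g$.
\end{proof}

\subsubsection{Lemmas for Theorem~\ref{thm:lower}}

Fix $t$ and a small $\delta_0>0$. Let $N$ be a large integer and put $L=N^{\delta_0}$. The contamination will have mass $O(1/N)$. We use the following conventions.
\begin{itemize}[leftmargin=5mm,itemsep=1pt]
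\item A quantity is \emph{negligible} if it is $O(N^{-K})$ for every $K$.
\item We write $x\approx y$ if $L^{-C_t}\le x/y\le L^{C_t}$ for large $N$, where $C_t$ depends only on $t$.
\item For an even constant $m$, we write $\mu\equiv\nu$ if their moments of degree at most $m$ differ negligibly.
\item A \emph{permitted size} is a power of $2^{2^t}$.
\end{itemize}
All dimensions below are bounded by a power of $N$ that depends on neither $m$ nor the accuracy. A map or Markov kernel applied to a measure denotes the image measure.

\begin{defn}
A $j$-round scheme on $\Rb^D$ with accuracy $\zeta$ consists of independent random variables $\omega_1,\dots,\omega_j$, measures $\mu_v$ indexed by the unit vectors $v\in\Rb^2$, and measures $G_1,\dots,G_j$. The measure $\mu_v$ depends on $\omega_1,\dots,\omega_j$, while $G_i$ depends only on $\omega_1,\dots,\omega_i$. We require the following.
\begin{enumerate}[leftmargin=8mm,label=(\roman*)]
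\item For every $v$ and $i$, all fixed $\omega_1,\dots,\omega_{i-1}$, and every fixed $\phi$ with $|\phi|\le1$,
\[
\E|\mu_v(\phi)-G_i(\phi)|\le\zeta.
\]
\item All the measures have mass $1+O(1/N)$. For each $k$, both $\mu_v$ and $G_1$ integrate $\|x\|^{2k}$ to $O(D^k)$.
\end{enumerate}
\end{defn}

Thus round $i$ can be answered, approximately, from $G_i$, which reveals $\omega_i$ but not $v$.

Our first lemma prescribes moments by reweighting a fixed distribution. Let $S$ be a random set of coordinates. Let $s$ be uniform on $[0,1]$ and $g\sim\gamma$, with $S,s,g$ independent. Write $Z_{S,\tau}$ for the law of the vector with entries $z_i=\sqrt\tau\,s\,g_i1\{i\in S\}$. For a multi-index $\alpha$, put $\pi_\alpha=\Pr(\mathrm{supp}\,\alpha\subset S)$.

\begin{lem}\label{lem:moments}
Let $1\le\tau\le N^C$. Let $a_\alpha$, for $1\le|\alpha|\le m$, be numbers that vanish when $\pi_\alpha=0$. Suppose that, for every realization of $S$,
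\begin{equation}\label{eq:cond}
\sum_{|\alpha|=k,\ \mathrm{supp}\,\alpha\subset S}a_\alpha^2/\pi_\alpha^2\le C(\tau/L^2)^k\qquad(1\le k\le m).
\end{equation}
Put $a_0=0$. Then there is a measure $W\le2Z_{S,\tau}$ such that $W(z^\alpha)-Z_{S,\tau}(z^\alpha)-a_\alpha$ is negligible for all $|\alpha|\le m$.
\end{lem}

\begin{proof}
Choose polynomials $w_k$ with $\int_0^1w_k(s)s^l\,ds=1\{k=l\}$ for $0\le k,l\le m$. Let $h_\alpha$ be the monic multivariate Hermite polynomials, and set
\[
\Psi=\sum_{1\le|\alpha|\le m,\ \mathrm{supp}\,\alpha\subset S}\frac{a_\alpha\,w_{|\alpha|}(s)\,h_\alpha(g)}{\alpha!\,\tau^{|\alpha|/2}\,\pi_\alpha}.
\]
For $|\alpha|=|\alpha'|$ we have $\E\,h_\alpha(g)g^{\alpha'}=\alpha!\,1\{\alpha=\alpha'\}$. Hence $\E\,\Psi z^\alpha=a_\alpha$ for all $|\alpha|\le m$.

Given $S$ and $s$, condition \eqref{eq:cond} yields $\|\Psi\|_2\le C/L$. Gaussian hypercontractivity states that $\|\Psi\|_l\le(l-1)^{m/2}\|\Psi\|_2$ for polynomials of degree at most $m$ and $l\ge2$ \citep[Chapter 5]{janson1997}. So $\E|\Psi|^l=O(L^{-l})$ for every $l$, and $\E|\Psi z^\alpha|1\{|\Psi|>1\}$ is negligible. Let $W$ be the law of $z$ under the weight $1+\max\{-1,\min\{1,\Psi\}\}$.
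\end{proof}

We now build the innermost layer. Put
\[
\kappa=\sqrt{2/\pi}\,/L,\qquad\rho_1=\rho\,\kappa^{-2(t-1)},\qquad\Theta=(1+\rho_1)L,\qquad\tau_0=N\Theta L^2 .
\]
Let $D_1$ be the least permitted size that is at least $\tau_0L^3$. Then $D_1\approx N$ and $\rho_1/D_1\le1/N$. For a uniformly random isometry $U:\Rb^2\to\Rb^{D_1}$, let $P_{U,v}=\Nc(0,I+\rho_1Uvv^TU^T)$. Its average $\Gamma$ over $U$ is rotation invariant.

\begin{lem}\label{lem:base}
For every $K$, there is a one-round scheme on $\Rb^{D_1}$ with accuracy $N^{-K}$, in which $\omega_1=U$, $\mu_v\ge P_{U,v}$ and $G_1=\Gamma+Y_U$. The measure $Y_U$ is supported on $\|x\|\le2\sqrt{D_1}$, and its mass is nonrandom and at most $1/N$.
\end{lem}

\begin{proof}
For $y\in\Rb^2$ with $\|y\|\le r$, let the kernel $\Ls_{U,r}$ send $y$ to a uniform point of $\{x:\|x\|=r,\ U^Tx=y\}$. Under $P_{U,v}$, the law $\varrho$ of $r=\|x\|$ depends on neither $U$ nor $v$. Let $A_{v,r}$ and $B_r$ be the conditional laws of $y=U^Tx$ given $r$, under $P_{U,v}$ and $\Gamma$ respectively. Then
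\[
P_{U,v}-\Gamma=\int\Ls_{U,r}(A_{v,r}-B_r)\,d\varrho(r).
\]
By Gaussian tail bounds and Markov's inequality, all $r$ outside a set of negligible probability have two properties: $\sqrt{D_1}/2\le r\le2\sqrt{D_1}$, and both conditional laws give negligible mass to $\|y\|^2>\Theta$. Call these $r$ good. They do not depend on $v$.

For good $r$, restrict $A_{v,r}$ and $B_r$ to $\|y\|^2\le\Theta$, and put $a_\alpha=-N(A_{v,r}-B_r)(y^\alpha)$. These numbers vanish for odd $|\alpha|$. For even $|\alpha|\ge2$, they are at most $2(N\Theta)^{|\alpha|/2}$ in absolute value. Lemma~\ref{lem:moments}, with $S=\{1,2\}$ and $\tau=\tau_0$, gives a measure $W_{v,r}$. Restrict it and $Z=Z_{S,\tau_0}$ to $\|y\|^2\le\tau_0L$, which changes their moments negligibly. Define
\[
\mu_v=P_{U,v}+\frac1N\int_{\rm good}\Ls_{U,r}W_{v,r}\,d\varrho,\qquad Y_U=\frac1N\int_{\rm good}\Ls_{U,r}Z\,d\varrho .
\]
Up to negligible total variation, $\mu_v-G_1=\int_{\rm good}\Ls_{U,r}\sigma_r\,d\varrho$, where $\sigma_r=A_{v,r}-B_r+(W_{v,r}-Z)/N$. This signed measure has bounded variation, is supported on $\|y\|\le2r/L$, and satisfies $\sigma_r\equiv0$.

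Fix a good $r$ and $|\phi|\le1$, and expand $\phi=\sum_k\phi_k$ in spherical harmonics on the sphere of radius $r$. The part $\phi_{\le m}$ is bounded by $(D_1+1)^{m/2}$. Its average under $\Ls_{U,r}(y)$ is a polynomial in $y$ of degree at most $m$, with the same bound on $\|y\|\le r$. Its coefficients are thus polynomially bounded, and its integral against $\sigma_r$ is negligible.

For the remaining part, let $x,x'$ be drawn from $\Ls_{U,r}(y)$, independently given $U$, and put $c=x^Tx'/r^2$. Their joint law is rotation invariant. The Funk--Hecke and Laplace formulas \citep{muller1966} give
\[
\E_U\big(\Ls_{U,r}(y)\,\phi_{>m}\big)^2=\sum_{k>m}\|\phi_k\|_2^2\ \E\big(c+\mathrm{i}\sqrt{1-c^2}\,\xi\big)^k,
\]
where $\xi$ is a coordinate of an independent uniform unit vector in $\Rb^{D_1-1}$. The squared modulus of the base is at most $\min\{1,c^2+\xi^2\}$. Also, $|c|$ is at most $4/L^2$ plus the absolute inner product of two independent uniform unit vectors in $\Rb^{D_1-2}$. Since $D_1\ge L^4$, the sum is $O(L^{-2m})$. Integrating over $y$ and $r$ gives accuracy $O(L^{-m})$, and we take $m$ large. Requirement (ii) is clear from the construction.
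\end{proof}

Next we define the kernel that adds a round. Let $J$ and $B$ be finite sets, let $b=|B|$, and let $u\in\{\pm1\}^{J\times B}$. Put $\psi(x)=\max\{-1,\min\{1,x/L\}\}$. The kernel $\Ks_u$ acts on $y\in\Rb^J$ in two steps.
\begin{enumerate}[leftmargin=7mm]
\item For each $a\in J$, independently draw $w_a\sim\Nc(0,I_b-\mathbf1\mathbf1^T/b)$. Set $\xi_{a,i}=\mathrm{sign}(y_a/\sqrt b+w_{a,i})$.
\item Draw the coordinates $x_{a,i}$ independently, with density $1+u_{a,i}\xi_{a,i}\psi(x)$ relative to $\gamma$.
\end{enumerate}
The second step is a variant of the rejection kernels of \citet{brennan2018}. Identify subsets $\alpha\subset J\times B$ with multi-indices, and put $f_\alpha(y)=\E[\xi^\alpha\mid y]$. Then
\begin{equation}\label{eq:density}
\frac{d(\Ks_u\nu)}{d\gamma}(x)=\sum_{\alpha\subset J\times B}u^\alpha\,\nu(f_\alpha)\,\psi(x)^\alpha,
\end{equation}
where $\psi$ acts on each coordinate. Note that $\gamma(f_\alpha)=0$ for $\alpha\ne\emptyset$.

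\begin{lem}\label{lem:step}
For every $K$, there are $m$ and $K'$ with the following property. Take a $j$-round scheme with accuracy $N^{-K'}$. Let $Q$ be a measure of mass $O(1/N)$ that depends only on $\omega_1$. Let $O$ be a nonrandom orthogonal map onto $\Rb^J$, and let $\nu$ be a nonrandom measure. Suppose that, for some $\sigma\ge1$,
\[
O(G_1+Q)\equiv\nu,\qquad \nu(y_a^m)\le C\sigma^m\quad(a\in J),\qquad b\ge\sigma^2L^2 .
\]
Let $u$ consist of new independent uniform signs. Then
\[
\mu_v'=\Ks_uO(\mu_v+Q),\qquad G_1'=\Ks_u\nu,\qquad G_{i+1}'=\Ks_uO(G_i+Q)
\]
form a $(j+1)$-round scheme with variables $u,\omega_1,\dots,\omega_j$ and accuracy $N^{-K}$.
\end{lem}

\begin{proof}
Requirement (ii) holds because each output coordinate of $\Ks_u$ has density at most $2$ relative to $\gamma$. For $G'_{i+1}$, requirement (i) follows by fixing $u$ and pulling $\phi$ back through $\Ks_uO$, since $Q$ cancels.

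It remains to treat $G_1'$. Put $\Delta=O(\mu_v+Q)-\nu$ and $\widehat\phi_\alpha=\gamma(\phi\,\psi^\alpha)$. The functions $\psi^\alpha$ are orthogonal in $L^2(\gamma)$ and have norm at most $L^{-|\alpha|}$. Thus $\sum_\alpha L^{2|\alpha|}\widehat\phi_\alpha^2\le1$, and \eqref{eq:density} gives
\[
\E\big((\Ks_u\Delta)(\phi)\big)^2=\sum_\alpha\widehat\phi_\alpha^2\ \E\,\Delta(f_\alpha)^2\le\max_\alpha L^{-2|\alpha|}\,\E\,\Delta(f_\alpha)^2 .
\]
As $|\Delta(f_\alpha)|\le C$, the terms with $|\alpha|>m$ are $O(L^{-2m})$.

Let $F$ be a monomial of degree at most $m$. We can make $\E|\Delta(F)|\le L^{-m}$ by taking $K'$ large. Indeed, $\Delta\equiv O(\mu_v-G_1)$. Truncating $F$ at $\|y\|\le T$ and using (i) and (ii) bounds the expectation by $T^mN^{-K'}+C|J|^mT^{-m}$ plus a negligible term, and we take $T$ to be a large power of $N$.

Now let $|\alpha|\le m$. The Gaussian variables $w_{a,i}$ with $(a,i)\in\alpha$ have covariance at least $I/2$ for large $N$. Hence $f_\alpha$ is a function of at most $m$ coordinates of $y/\sqrt b$, with bounded derivatives up to order $m$. It differs from its Taylor polynomial of degree $m-1$ by at most $C\sum_a(y_a/\sqrt b)^m$, summed over those coordinates. Since $|\Delta|\le\Delta+2\nu$, we obtain $\E|\Delta(f_\alpha)|\le CL^{-m}+C(\sigma^2/b)^{m/2}\le CL^{-m}$. The accuracy for $G_1'$ is therefore $O(L^{-m/2})$. Choose $m$ large, and then $K'\ge K$ large.
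\end{proof}

The last lemma supplies the corrections $Q$ and is the source of the factor $3/2$. Let $J=J_1\times\dots\times J_h$ be a product of a bounded number of vector spaces over $\Fb_2$, called blocks, whose dimensions tend to infinity with $N$. For a $k$-tuple of points in $J$, let $\rk_l$ be the largest number of affinely independent points among their $J_l$-components. Each coordinate of $J_l$, evaluated along the tuple, is a vector in $\Fb_2^k$. The number $\rk_l$ is also the dimension of the span of these vectors and the all-ones vector. Call the tuple \emph{balanced} if
\[
\sum_l\rk_l\,\dim J_l\le\frac k2\,\dim J .
\]
Call a measure $\nu$ on $\Rb^J$ \emph{admissible at scale $\sigma$} if the following hold for every fixed $k$.
\begin{enumerate}[leftmargin=10mm,label=(A\arabic*)]
\item $\nu(y_a^{2k})=O(\sigma^{2k})$, uniformly in $a\in J$.
\item Every marginal of $\nu$ on $k$ coordinates is within $O(1/N)$ of $\gamma$ in total variation.
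\item For each unbalanced tuple $(a_1,\dots,a_k)$, some change of signs $y_a\mapsto\chi(a)y_a$ preserves $\nu$ and has $\chi(a_1)\cdots\chi(a_k)=-1$.
\end{enumerate}

\begin{lem}\label{lem:affine}
Let $\nu$ be admissible on $\Rb^J$, with blocks of even dimension, and let $B$ be a vector space over $\Fb_2$ of size $b\ge L$. For every $m$, there are a measure $Q=Q(u)$ of mass at most $2/N$, a nonrandom orthogonal map $O$, and a nonrandom measure $\nu'$ with $O(\Ks_u\nu+Q)\equiv\nu'$. We can arrange either of the following.
\begin{enumerate}[leftmargin=8mm,label=(\alph*)]
\item The measure $\nu'$ is admissible with $\sigma^2=b|J|^{1/4}$. Its blocks are $B$ and the two halves of each block of $J$.
\item The measure $\nu'$ satisfies (A1) with $\sigma^2=b$.
\end{enumerate}
\end{lem}

\begin{proof}
Call $\alpha\subset J\times B$ balanced if the tuple of its $J$-components, with repetitions, is balanced. Changing the signs of $y$ by $\chi$ multiplies $f_\alpha$ by $\prod_{(a,i)\in\alpha}\chi(a)$. By (A3), $\nu(f_\alpha)=0$ unless $\alpha$ is balanced. By (A2), $|\nu(f_\alpha)|\le C/N$ for $1\le|\alpha|\le m$. For these subsets put
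\[
a_\alpha=-N\,u^\alpha\,\nu(f_\alpha)\,L^{-|\alpha|},
\]
and put $a_\alpha=0$ for all other multi-indices. Condition \eqref{eq:cond} holds if we choose $S$ and $\tau$ so that
\begin{equation}\label{eq:count}
\sum_{\alpha\subset S\text{ balanced},\ |\alpha|=k}\pi_\alpha^{-2}\le C\tau^k\qquad(1\le k\le m),
\end{equation}
with $\pi_\alpha>0$ for every balanced $\alpha$ of size at most $m$.

Given such a choice, take $W$ from Lemma~\ref{lem:moments} and let $Q=(W*\gamma)/N$. Replacing $\psi(x)$ by $x/L$ in \eqref{eq:density} changes the moments of degree at most $m$ negligibly. For a polynomial $F$ and a subset $\alpha$, we have $\gamma(x^\alpha F)=\gamma(\partial^\alpha F)$. Taylor's formula for $z\mapsto\E F(z+g)$ then shows that
\[
\Ks_u\nu+Q\ \equiv\ \nu(1)\,\gamma+(Z_{S,\tau}*\gamma)/N .
\]
The right side does not depend on $u$, and $\nu'$ will be its image under $O$.

We use one counting fact repeatedly. An affine space of dimension $e$ over $\Fb_2$ contains $O(2^{er})$ $k$-tuples of rank $r$, because $r$ of the points determine the others up to boundedly many choices.

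\emph{Part (a).} Write $\dim J_l=2e_l$. Let the $S_l\subset J_l$ be independent uniform affine subspaces of dimension $e_l$, and let $S=S_1\times\dots\times S_h\times B$. A tuple of bounded rank $r$ lies in $S_l$ with probability
\begin{equation}\label{eq:prob}
2^{-e_l}\prod_{i=0}^{r-2}\frac{2^{e_l}-2^i}{2^{2e_l}-2^i}=(1+o(1))\,2^{-e_lr}.
\end{equation}
Fix the ranks of a balanced $k$-tuple and put $X=2^{\sum_le_l\rk_l}$, so that $X\le|J|^{k/4}$. Every realization of $S$ contains $O(b^kX)$ sets $\alpha$ with these ranks, and each has $\pi_\alpha^{-2}=O(X^2)$. There are boundedly many choices of ranks. Hence \eqref{eq:count} holds with $\tau=b|J|^{3/4}$.

Split every block into two halves, and write a point of $J\times B$ as $(c,d,i)$. Here $c=(c_l)$ collects the first halves and $d=(d_l)$ the second halves. Let $O$ be the Fourier transform in $d$:
\[
(Oz)_{c,\hat d,i}=|J|^{-1/4}\sum_d(-1)^{\hat d\cdot d}z_{c,d,i}.
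\]
Let $z\sim Z_{S,\tau}$. Given $S$ and $s$, this coordinate is Gaussian with variance at most $\tau|J|^{-1/2}n_c$, where $n_c=\#\{d:(c,d,i)\in S\}$. Now $\E n_c^k$ is the sum, over the $k$-tuples with first halves $c$, of the probability of lying in $S$. By the counting fact and \eqref{eq:prob}, it is bounded. This proves (A1) with $\sigma^2=b|J|^{1/4}$. Property (A2) holds because $\nu(1)=1+O(1/N)$ and $O\gamma=\gamma$.

The law of $z$ is preserved by sign changes that depend only on $(c,i)$, and these commute with $O$. It is also preserved by the permutations of coordinates $d_l\mapsto d_l+Tc_l+w$, for any matrix $T$ and vector $w$ over $\Fb_2$. After $O$, these become the sign changes $(-1)^{\hat d_l\cdot(Tc_l+w)}$. Both families of sign changes therefore preserve $\nu'$.

Consider a $k$-tuple along which all these sign changes have product $1$. By the first family, each value of $(c,i)$ occurs an even number of times. So the rank in $B$ is at most $k/2$, and the all-ones vector is orthogonal in $\Fb_2^k$ to itself and to the coordinates of $c_l$. By the second family, the coordinates of $\hat d_l$ are orthogonal to the all-ones vector and to the coordinates of $c_l$. The two spans that define the ranks of $c_l$ and $\hat d_l$ are thus orthogonal, so these ranks sum to at most $k$. The weighted sum of all ranks is at most
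\[
k\sum_le_l+\frac k2\dim B=\frac k2\dim(J\times B).
\]
The tuple is balanced, which proves (A3).

\emph{Part (b).} By the counting fact, there are $O(b^k|J|^{k/2})$ balanced sets of size $k$. Choose uniformly a size between $1$ and $m$ for which balanced sets exist, and let $S$ be a uniform balanced set of that size. As $S$ has at most $2^m$ subsets, \eqref{eq:count} holds with $\tau=b^2|J|$. Let $O$ be the full Fourier transform on $J\times B$. Given $S$ and $s$, each coordinate of $Oz$ is Gaussian with variance at most $m\tau/(b|J|)=mb$. This proves (A1).
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
\emph{Step 1: a $t$-round scheme in dimension $\approx N^{1/\beta_t}$.} For $t=1$, use Lemma~\ref{lem:base}.

To add the second round, apply Lemma~\ref{lem:moments} with $S$ equal to all $D_1$ coordinates and $a_\alpha=-NY_U(x^\alpha)$. Since $\sum_{|\alpha|=k}a_\alpha^2\le(4D_1)^k$, we may take $\tau=D_1L^2$. With $Q=W/N$, we get
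\[
G_1+Q\equiv\nu:=\Gamma+Y_U(1)\,\delta_{\mathbf 0}+Z_{S,\tau}/N,
\]
where $\delta_{\mathbf 0}$ is the point mass at the origin. Index the coordinates by a single block $J$. Then $\nu$ satisfies (A1) with $\sigma^2=\tau$. It satisfies (A2) because a marginal of $\Gamma$ on $k$ coordinates is a mixture of laws $\Nc(0,I+\rho_1ww^T)$ with $\E\|w\|^2=k/D_1$, and each is within $C\rho_1\|w\|^2$ of $\gamma$. It satisfies (A3) because it is rotation invariant, and a tuple in which each point occurs an even number of times is balanced. Lemma~\ref{lem:step}, with the identity as its orthogonal map, gives a two-round scheme on $\Rb^{J\times B}$ with $|J|\approx b\approx N$. Here and below, $b$ is the least permitted size that the lemma allows. This settles $t=2$.

Lemmas~\ref{lem:affine}(a) and~\ref{lem:step} add a further round, with new parameters
\[
|J'|=|J|\,b,\qquad b'\approx b\,|J|^{1/4},\qquad\text{so that}\qquad|J'|\,b'^2\approx\big(|J|\,b^2\big)^{3/2}.
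\]
Permitted sizes ensure that the blocks can be halved as often as needed. For $t\ge3$, we thus reach a $(t-1)$-round scheme with $|J|b^2\approx N^{3(3/2)^{t-3}}=N^{1/\beta_t}$. We add the last round with Lemmas~\ref{lem:affine}(b) and~\ref{lem:step}. The final dimension is $\approx|J|b^2$, as claimed.

Any accuracy $\zeta=N^{-K}$ can be reached, by choosing the constants $m$ and $K'$ from the last application of Lemma~\ref{lem:step} back to the first. The dimensions do not depend on these choices.

\emph{Step 2: the clean part remains nearly Gaussian.} Suppose that $\Ks_u$ is applied to $\Nc(w,I)$. The signs $\xi_{a,i}$ are then independent. With $c=w_a/\sqrt b$, their means are $\sqrt{2/\pi}\,c+O(|c|^3)$. Compare the density of the output coordinate $x_{a,i}$ with that of $\Nc(u_{a,i}\kappa c,1)$. Apart from the negligible effect of clipping in $\psi$, they agree to first order in $c$. Their squared Hellinger distance is therefore at most $Cc^4$ plus a negligible term. For $|c|>1$ this bound is trivial.

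Squared Hellinger distance is subadditive over independent coordinates. Let $w'$ have entries $u_{a,i}w_a/\sqrt b$, so that $\|w'\|=\|w\|$. Up to a negligible term,
\begin{equation}\label{eq:tv}
\tv\big(\Ks_u\Nc(w,I),\ \Nc(\kappa w',I)\big)\le C\|w'\|_4^2 .
\end{equation}
Let $e_1(v)=Uv$ and $e_{j+1}(v)=(Oe_j(v))'$, using the maps of the successive rounds. Each $e_j$ is a linear isometry. We have $\E\|e_1(v)\|_4^4\le3/D_1$, and hence $\E\|e_2(v)\|_4^4\le3/D_1^2$. For $j\ge2$, the vector $e_j(v)$ has independent uniform signs. Averaging over these signs and using convexity gives
\[
\E\|Oe_j\|_4^4\le3\,\E\sum_a\Big(\sum_iO_{ai}^2e_{j,i}^2\Big)^2\le3\,\E\|e_j\|_4^4 .
\]
Applying this to two basis vectors of $\Rb^2$, we get $\E\sup_v\|e_j(v)\|_4^2\le C/D_1$ for $j\ge2$.

The law $P_{U,v}$ is a mixture of $\Nc(\sqrt{\rho_1}\,g\,e_1(v),I)$ over a standard normal $g$. Apply \eqref{eq:tv} at each round, and recall that $\kappa^{2(t-1)}\rho_1=\rho$ and $\rho_1/D_1\le1/N$. All other parts of $\mu_v$ have total mass $O(1/N)$. So there is a random variable $\Phi_0\ge0$ with $\E\Phi_0\le C$ such that, for all $v$,
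\begin{equation}\label{eq:close}
\big\|\mu_v-\Nc\big(0,I+\rho\,e_t(v)e_t(v)^T\big)\big\|_{\rm TV}\le\Phi_0/N .
\end{equation}

We may assume $\delta<\beta_t$. Take $N=\lceil p^{\beta_t-\delta/2}\rceil$, and take $\delta_0$ so small that the dimension of the scheme is at most $p-R$. Append independent Gaussian coordinates to reach dimension $p$. Give $R-1$ of them variance $1+\rho$, and call their span $\Vc_0$. Give the rest variance $1$. Requirement (i) is preserved, and \eqref{eq:close} now compares $\mu_v$ with $P_{\Vc(v)}$, where $\Vc(v)=\Vc_0\oplus\mathrm{span}(e_t(v))$.

\emph{Step 3: the averages can be made exactly equal.} Let $\mathcal T$ be a set of $N$ equally spaced unit vectors in $\Rb^2$, and put $d=tq+1$, where $q$ is the width. Extend the estimator arbitrarily to values that no distribution produces. We fix the $\omega_i$ and the values given to the estimator one round at a time. We also maintain a nonnegative random variable $\Phi$, initially $\Phi_0$.

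At round $i$, let $\Fc_i$ be the span of the constants and all functions chosen in rounds $1,\dots,i$. Its dimension is at most $d$. It has a basis $(g_{il})_l$ and points $(x_{il})_l$ with $g_{il}(x_{il'})=1\{l=l'\}$ and $|g_{il}|\le2$. To obtain them, take any basis, choose points at which its determinant is at least half of the supremum in absolute value, and apply Cramer's rule. Add
\[
\zeta^{-1/2}\sum_{v\in\mathcal T}\sum_l|(\mu_v-G_i)(g_{il})|
\]
to $\Phi$. This raises its conditional expectation by at most $2Nd\sqrt\zeta\le1$, for large $K$. Then fix $\omega_i$ at a value that does not increase the conditional expectation of $\Phi$. At the end $\Phi\le C$. So $\Phi_0\le C$, and
\begin{equation}\label{eq:approx}
|(\mu_v-G_i)(f)|\le C\sqrt\zeta\,\sup|f|\qquad(f\in\Fc_i,\ v\in\mathcal T,\ i\le t).
\end{equation}

It remains to specify the values given in each round. Let $\Xi_i=\sum_l\delta_{x_{il}}$ and $\eta_i=N^{-1}(4d)^{-i}$. For a signed measure $E$, the signed measure $\mathsf I_iE=\sum_lE(g_{il})\delta_{x_{il}}$ agrees with $E$ on $\Fc_i$. Set
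\[
M_1=G_1+\eta_1\Xi_1,\qquad E_i=G_{i+1}-G_i+\eta_{i+1}\Xi_{i+1},\qquad M_{i+1}=M_i+E_i-\mathsf I_iE_i\quad(i<t).
\]
The signed measure $M_i$ is determined once $\omega_i$ is fixed. In round $i$ we give the values $M_i(\phi)/M_1(1)$.

For $v\in\mathcal T$, put $E_t=\mu_v-G_t$ and $M^v=M_t+E_t-\mathsf I_tE_t$. Then $M^v$ agrees with $M_i$ on $\Fc_i$ for every $i$, and
\[
M^v=\mu_v+\sum_{i=1}^t(\eta_i\Xi_i-\mathsf I_iE_i).
\]
By \eqref{eq:approx}, $|E_i(g_{il})|\le C\sqrt\zeta+2d\eta_{i+1}\le\eta_i$ for large $K$, because $d$ is polynomial in $N$. Each term of the sum is therefore a nonnegative measure, and their total mass is at most $1/N$. Hence $M^v/M_1(1)$ is a probability distribution, and by \eqref{eq:close} it is within $C/N$ of $P_{\Vc(v)}$. The estimator receives the same values from all these distributions, so it returns the same subspace $\widehat\Vc$.

\emph{Step 4: breakdown.} Since $\dim\Vc_0=R-1$, there is a unit vector $z\in\widehat\Vc$ orthogonal to $\Vc_0$. Choose a unit vector $v_*\in\Rb^2$ with $e_t(v_*)\perp z$. Then $\theta(\widehat\Vc,\Vc(v_*))=\pi/2$. Let $v$ be the point of $\mathcal T$ nearest to $v_*$. Pinsker's inequality gives $\tv(P_{\Vc(v)},P_{\Vc(v_*)})\le C/N$. Thus $M=M^v/M_1(1)$ and $\Vc=\Vc(v_*)$ satisfy $\tv(M,P_\Vc)\le C/N\le p^{-\beta_t+\delta}$ for large $p$.
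\end{proof}

\end{document}
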